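\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title{A Complexity Dichotomy for Quadratic Subproblems in Total Variation
Regularized Integer Control of Analytic Convolution Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

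\begin{document}
\maketitle

\begin{abstract}
We study integer optimal control with total variation regularization on an
interval, where the output is the convolution of the control with a fixed
kernel. Trust-region subproblems with a linear model are shortest path
problems. We determine when efficient solvability extends to the exact, convex
quadratic model. We do so for every efficiently computable scalar kernel that
is smooth on $[0,1]$, analytic in the interior, and not flat at zero. The lower
bounds assume the Exponential Time Hypothesis (ETH).

The answer depends on the minimal state dimension $n$ of the system. If $n$ is
finite, a labeling algorithm solves the subproblem on $N$ intervals up to an
error $\varepsilon$ in time $(N/\varepsilon)^{2n+O(1)}$. For every such system,
the exponent of any algorithm is at least $\delta_0 n/s-2$, where $s$ is the
relative degree and $\delta_0>0$ is an absolute constant.

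If $n$ is infinite, no polynomial-time algorithm guarantees the error
$\Delta^{2+\gamma}$ for the trust-region radius $\Delta$ and any fixed
$\gamma>0$. The order $\Delta^2$ of the linear model is therefore the best
possible one. For binary controls, it follows that the control problem itself,
with target and switching penalty as inputs, has an additive fully polynomial
approximation scheme if and only if $n$ is finite. For Gaussian kernels and a
heat equation, we obtain quasi-polynomial schemes and rule out polynomial ones.
\end{abstract}

\section{Introduction}

A total variation penalty is a standard way to obtain controls with few
switches in integer optimal control problems (IOCPs). The trust-region method
of \citet{LM22} linearizes the smooth part of the objective and keeps the
penalty and the integrality constraint exact. On one-dimensional domains,
\citet{SM23} solve its discretized subproblems as resource constrained shortest
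path problems on a layered graph, and \citet{MW23} give a related dynamic
program.

With these solvers, much of the remaining cost comes from the number of
iterations. In the signal reconstruction experiments of \citet{SM23}, this
number almost doubles whenever the mesh is halved. It is thus natural to use a
better model. \citet[\S3]{M24} observes that the convergence analysis permits
higher-order models and leaves open whether the efficient subproblem algorithms
carry over, even for convex models. For linear dynamics and a tracking
objective, the quadratic model is exact. The question then also asks when the
IOCP can be solved globally with polynomial effort. Global solvers for
parabolic problems currently rely on branch-and-bound, see \citet{BGM25}.

Existing hardness results do not answer this question. Those for the linear
subproblem use nonuniform grids or complicated sets of control values, see
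\citet{SM23}, or are conditional results on two-dimensional domains, see
\citet{MS24}. Hardness proofs in control usually encode the instance in the
system matrices, see \citet{BT00}, and the curse of dimensionality of
\citet{CT89} is an oracle bound over a class of systems. A user, however, has
one fixed system. We are not aware of an earlier classification of the
complexity of IOCPs for individual systems.

\paragraph{Contribution}
We give such a classification for scalar convolution systems whose kernel is
efficiently computable, smooth on $[0,1]$, analytic on $(0,1)$, and not flat at
zero. If the system is finite-dimensional, the quadratic subproblem has an
additive fully polynomial approximation scheme. Otherwise, under ETH, no
polynomial-time algorithm improves on the order of accuracy of the linear
model. For finite-dimensional systems whose kernel does not vanish at zero, we
also show under ETH that the exponent of the run time must grow linearly with
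the state dimension.

The upper bounds add a dominance rule to the layered graph of \citet{SM23}.
This is an instance of state-space trimming, see \citet{IK75}, \citet{W00}, and
\citet{LR06}. The lower bounds are the main contribution. Since the kernel is
given, a reduction cannot choose the interaction between two switches. We show
that a rapidly alternating component of the control makes many switches act as
one variable while being almost invisible elsewhere. Interactions between these
variables can then be designed, and the state dimension determines how many
independent ones are available.

\paragraph{Structure of the Remainder}
The problem class and the main theorem are stated in \S\ref{sec:problem}. We
prove the upper bounds in \S\ref{sec:algorithm} and the lower bounds in
\S\ref{sec:hardness}. In \S\ref{sec:consequences}, we apply them to the IOCP
and to specific kernels. We conclude in \S\ref{sec:conclusion}.

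\paragraph{Notation}
We write $[L]=\{1,\ldots,L\}$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$
refer to $L^2(0,1)$, and $\|\cdot\|_p$ refers to $L^p(0,1)$. The indicator
function of a set $I$ is $\chi_I$, and $(\cI d)(t)=\int_0^t d(\tau)\dd\tau$.

\section{IOCPs and Quadratic Trust-region Subproblems}\label{sec:problem}

For a kernel $k:[0,1]\to\R$, extended by zero to negative arguments, let
$(Kx)(t)=\int_0^t k(t-\tau)x(\tau)\dd\tau$. We consider
\begin{equation}\label{eq:iocp}
\min_x\ J(x)\coloneqq\tfrac12\|Kx-f\|^2+\alpha\TV(x)
\quad\text{s.t.}\quad x(t)\in\Xi\text{ for a.a.\ }t\in(0,1),
\tag{IOCP}
\end{equation}
where $\alpha>0$. The trust-region subproblem at an iterate $x$ with the exact
Hessian is
\begin{equation}\label{eq:trq}
\begin{aligned}
\min_d\quad & Q(d)\coloneqq(c,d)+\tfrac12\|Kd\|^2+\alpha\TV(x+d)\\
\text{s.t.}\quad & x(t)+d(t)\in\Xi\text{ for a.a.\ }t\in(0,1),\qquad
\|d\|_1\le\Delta .
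\end{aligned}
\tag{TR-Q}
\end{equation}
Both problems have minimizers by compactness in $BV(0,1)$.

In the discretized subproblem, which we call (TR-QP), the functions $c$, $x$,
and $d$ are constant on $N$ intervals of equal length. As in \citet{SM23}, the
gradient $c$ is an arbitrary input. The other inputs are $N$, $x$, $\alpha$,
and $\Delta$, and all inputs are rational. The kernel $k$ and the set $\Xi$ are
fixed. An \emph{$\varepsilon$-solution} is a feasible point whose objective
exceeds the minimum by at most $\varepsilon$.

\begin{assumption}\label{ass}
The set $\Xi\subset\Z$ is finite and has at least two elements. The kernel
$k\in C^\infty([0,1])$ is real-analytic on $(0,1)$, and $k^{(j)}(0)\ne0$ for
some $j\ge0$. Each $k^{(j)}$, $j\ge 0$, can be evaluated up to an error
$\delta$ in time $O(1/\delta)$.
\end{assumption}

\begin{definition}
The \emph{degree} $n=n(k)\in\N\cup\{\infty\}$ is the dimension of the span of
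$k,k',k'',\ldots$. The \emph{relative degree} $s$ is the smallest positive
integer with $k^{(s-1)}(0)\ne0$.
\end{definition}

Thus $n$ is the least order of a homogeneous linear differential equation with
constant coefficients that $k$ satisfies. Equivalently, it is the state
dimension of a minimal realization of $K$, also called the McMillan degree.

\begin{remark}\label{rem:linear}
Feasible steps satisfy $0\le\frac12\|Kd\|^2\le\frac12\|k\|_\infty^2\Delta^2$.
Hence the shortest path algorithms of \citet{SM23}, which ignore this term,
return a $\frac12\|k\|_\infty^2\Delta^2$-solution of (TR-QP) in polynomial
time.
\end{remark}

ETH states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT
with $\nu$ variables in time $O(2^{\delta\nu})$. All algorithms below are
deterministic. In upper bounds, we take $\varepsilon\le1/2$ and suppress a
factor that is polynomial in the encoding length of the input.

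\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item If $n<\infty$, an $\varepsilon$-solution of (TR-QP) can be computed in
time $O((N/\varepsilon)^{2n+O(1)})$.
\item For every fixed $\theta>0$, a $\theta\Delta^2$-solution can be computed
in polynomial time.
\end{enumerate}
Assume ETH in addition and fix any rational $\alpha>0$. Then the following
claims hold, even for instances with $\|c\|_\infty=O(1)$ whose numbers have
$O(\log N)$ bits.
\begin{enumerate}[label=(\roman*),resume]
\item If $n=\infty$, there is no $\gamma>0$ for which a
$\Delta^{2+\gamma}$-solution can be computed in time polynomial in $N$. In
particular, $\varepsilon$-solutions cannot be computed in time polynomial in
$N/\varepsilon$.
\item If $n<\infty$ and $\varepsilon$-solutions can be computed in time
$O((N/\varepsilon)^{e})$, then $e\ge\delta_0\,n/s-2$. Here $\delta_0>0$ is an
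absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scope}
The number of jumps of $x$ in the hard instances grows with $N$. This is
necessary. If $\alpha$ is fixed and $\TV(x)$ and $\|c\|_\infty$ are bounded,
minimizers have a bounded number of jumps and can be found by enumeration in
polynomial time, with an exponent that depends on these bounds.
\end{remark}

\section{Solution on the Layered Graph}\label{sec:algorithm}

We describe the algorithm in \S\ref{sec:dominance} and bound the number of
paths that it keeps in \S\ref{sec:count}.

\subsection{Graph Construction and Dominated Paths}\label{sec:dominance}

We use the graph of \citet{SM23}. A node in layer $i\in[N]$ records the value
of $d$ on the $i$-th interval and the remaining capacity. The latter is an
integer between $0$ and $N\Delta$, and we may assume $\Delta\le\diam\Xi$. A
\emph{label} is a path from the source to a node in layer $i$. We identify it
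with a step $d$ on $(0,i/N)$, extended by zero. Its \emph{cost} is the
objective $Q$ evaluated on $(0,i/N)$ only. Its \emph{tail} is the restriction
of $Kd$ to $(i/N,1)$.

Fix an integer $M\ge\|k\|_\infty\diam\Xi$. It bounds $\|Kd\|$ for all labels
and all feasible steps.

\begin{algorithm}[H]
\caption{Labeling with approximate dominance}\label{alg}
\begin{algorithmic}[1]
\State Set $\delta\gets\varepsilon/(2MN)$ and keep the empty label at the
source.
\For{$i=1,\ldots,N$ and each node in layer $i$}
\State Extend all kept labels of the predecessors to this node.
\State Sort them by increasing cost, computed up to an error
$\varepsilon/(8N)$.
\State In this order, keep a label unless the $L^2$-distance of its tail to
that of a kept label at this node, computed up to an error $\delta/4$, is at
most $3\delta/4$.
\EndFor
\State \Return a kept label in layer $N$ with the least computed cost.
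\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prp:correct}
Let Assumption~\ref{ass} hold. Then Algorithm~\ref{alg} returns an
$\varepsilon$-solution of (TR-QP).
\end{proposition}
\begin{proof}
Two labels at the same node have the same feasible continuations. A
continuation $d''$ adds the same linear and total variation terms to both, and
$Kd''$ vanishes on $(0,i/N)$. If the tails are $y$ and $y'$, the added
quadratic terms differ by
\[
\tfrac12\left|\,\|y+Kd''\|^2-\|y'+Kd''\|^2\right|\le M\|y-y'\|,
\]
with norms on $(i/N,1)$. For every discarded label, there is a kept label whose
cost is larger by at most $\varepsilon/(4N)$ and whose tail has distance at
most $\delta$. Replacing the former by the latter increases the objective of
any continuation by at most $3\varepsilon/(4N)$. By induction, some kept label
in layer $N$ is a $3\varepsilon/4$-solution. The final selection loses at most
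$\varepsilon/4$.
\end{proof}

\subsection{Number of Labels}\label{sec:count}

\begin{proposition}\label{prp:count}
Let Assumption~\ref{ass} hold. Let $\tilde k$ be a kernel of degree at most $p$
with $\|k-\tilde k\|_1\le\delta/(8\diam\Xi)$. Then Algorithm~\ref{alg} runs in
time $(1+8M/\delta)^{2p}(N/\varepsilon)^{O(1)}$.
\end{proposition}
\begin{proof}
Tails computed with $\tilde k$ satisfy the differential equation of $\tilde k$,
so they lie in a space $E$ of dimension at most $p$. Every actual tail has
distance at most $\delta/8$ from $E$. The tails kept at one node have mutual
distances larger than $\delta/2$. Their orthogonal projections onto $E$
therefore have mutual distances larger than $\delta/4$ and norms at most $M$.
Comparing volumes shows that there are at most $(1+8M/\delta)^p$ of them.

The graph has $O(N^2)$ nodes, each with at most $|\Xi|$ predecessors. Every
cost and every distance is obtained by quadrature in time
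$(N/\varepsilon)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i) and (ii)]
Claim (i) follows with $\tilde k=k$. For (ii), we may assume $\Delta\ge1/N$
because otherwise only $d=0$ is feasible. Choose a nonzero polynomial $\hat k$
with rational coefficients and
$\|k-\hat k\|_\infty(\|k\|_\infty+\|\hat k\|_\infty)\le\theta/2$. Replacing $k$
by $\hat k$ changes $Q$ by at most $\theta\Delta^2/4$ on the feasible set. Now
apply (i) to $\hat k$ with $\varepsilon=\min\{1,\theta\Delta^2\}/2$.
\end{proof}

\section{Hardness of (TR-QP) for a Fixed Kernel}\label{sec:hardness}

We reduce from the problem of finding a clique of fixed size $r$ in a simple
graph $G$ with vertex set $[L]$ and at least one edge. Throughout this section,
Assumption~\ref{ass} holds and
\[
3\le r\le(n-s)/4 .
\]
We compute the rank of the interaction between two time intervals in
\S\ref{sec:rank}. In \S\ref{sec:clique}, we express the clique problem as the
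selection of one function on each of several intervals. In \S\ref{sec:wire}, we
replace each such selection by many independent scalar selections. In
\S\ref{sec:menu}, we realize a scalar selection by the position of one jump of
the control. These steps are combined in \S\ref{sec:reduction}.

Multiplicative constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on all
fixed quantities but not on $G$. Constants in exponents are absolute. We always
assume that $L$ is sufficiently large.

\subsection{Rank of the Interaction}\label{sec:rank}

In the spirit of \citet{G66}, we work with the integrated control. Let
$\kappa=k^{(s-1)}(0)$ and $v=k^{(s)}/\kappa$. Let $V$ be the convolution
operator with kernel $v$ and let $A=\mathrm{Id}+V$. Taylor's formula gives
\begin{equation}\label{eq:factor}
K=\kappa A\,\cI^s .
\end{equation}
As Volterra operators of the second kind, $A$ and $A^*$ are boundedly
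invertible on $L^2(t,1)$ for all $t\in[0,1)$. We set
$b(\zeta,\zeta')=(A\zeta,A\zeta')$. For an open interval $I\subset(0,1)$, let
$\cS(I)$ be the space of step functions with rational breakpoints and compact
support in $I$. We call its elements \emph{profiles}.

\begin{lemma}\label{lem:rank}
For every profile $\zeta$, the function $A^*A\zeta$ is analytic on $(0,1)$
outside the convex hull of $\supp\zeta$. If $I$ lies to the left of $I'$, then
$b$ has rank $n(v)\ge n-s$ on $\cS(I)\times\cS(I')$.
\end{lemma}
\begin{proof}
To the left of the support, we have
$A^*A\zeta(t)=\int_{\min\supp\zeta}^1v(\tau-t)A\zeta(\tau)\dd\tau$, which is
analytic. To the right of the support, $A\zeta$ equals $y=V\zeta$, which is
analytic there and extends analytically beyond $1$. Moreover,
\[
A^*A\zeta(t)=y(t)+\int_0^{1-t}v(\tau)\,y(t+\tau)\dd\tau .
\]
Near a given $t_0$, split the integral at some $\tau_0\in(0,1-t_0)$. The first
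part is analytic in $t$ because $y$ is. In the second part, both factors and
the upper limit are analytic.

Now let $\zeta\in\cS(I)$ and $a=\sup I$. The functional $b(\zeta,\cdot)$
vanishes on $\cS(I')$ if and only if $A^*y=0$ on $I'$. By analyticity and
injectivity of $A^*$, this is equivalent to $y=0$ on $(a,1)$. So the rank is
the dimension of $E=\{V\zeta|_{(a,1)}:\zeta\in\cS(I)\}$.

If $n(v)<\infty$, the elements of $E$ satisfy the differential equation of $v$,
so $\dim E\le n(v)$. Conversely, if $E$ is finite-dimensional, it is closed
under pointwise limits. It then contains $v(\cdot-t)$ for $t\in I$ and all
derivatives with respect to $t$. By analyticity, these span a space of
dimension $n(v)$. Finally, $n(v)\ge n-s$ follows from the definition of the
degree.
\end{proof}

Let $\F$ be the field of real numbers that can be approximated up to an error
$\delta$ in time $O(\delta^{-3})$. Since
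$A\chi_{(t,1)}=\kappa^{-1}k^{(s-1)}(\cdot-t)\chi_{(t,1)}$, Riemann sums show
that $b$ takes values in $\F$ on profiles with values in $\F$. The linear
algebra in the next subsection can therefore be carried out over $\F$. It
produces finitely many constants that do not depend on $G$, and programs for
them are built into the reduction.

\subsection{Encoding Cliques by Profiles}\label{sec:clique}

Let $R=\binom r2$. Fix open intervals $I_0,I_1,\ldots,I_{R+1}$, ordered from
left to right, with rational endpoints and disjoint closures in $(0,1)$. We
call $I_1,\ldots,I_R$ \emph{slots} and associate them with the pairs $a<a'$ of
\emph{colors} from $[r]$.

An \emph{option} is an ordered pair $(z,z')$ of adjacent vertices of $G$. We
number the options by integers $\ell\in[\Lambda]$, where $\Lambda\le L^2$.
Choosing $(z,z')$ in the slot of $a<a'$ proposes the vertex $z$ for the color
$a$ and the vertex $z'$ for the color $a'$. The graph has an $r$-clique if and
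only if the slots can choose options so that all proposals for each color
agree.

\begin{lemma}\label{lem:clique}
There is an integer $B_0$, independent of $G$, such that the following holds
with $B=B_0L^3$. One can compute profiles $\zeta_i(\ell)\in\cS(I_i)$ and
numbers $U_i(\ell)\in B^{-1}\Z$ for $i\in[R]$, $\ell\in[\Lambda]$ in time
$B^{O(1)}$, with these properties.
\begin{enumerate}[label=(\alph*)]
\item All breakpoints and all slot endpoints lie in $B_0^{-1}\Z$. The values of
the profiles lie in $B^{-2}\Z$ and are $O(B)$, and $U_i(\ell)=O(B^2)$.
\item For all $\ell_1,\ldots,\ell_R\in[\Lambda]$,
\[
\tfrac12\Big\|A\sum_i\zeta_i(\ell_i)\Big\|^2-\sum_iU_i(\ell_i)=\Psi+O(1/B),
\]
where $\Psi=0$ if all proposals for each color agree and $\Psi\ge1$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
For a color $a$, number its slots from left to right by $p\in[r-1]$. We
construct profiles $\zeta^a_p(z)$, $z\in[L]$, in these slots. They are linear
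combinations of finitely many fixed profiles with integer coefficients of size
$O(L^3)$. Profiles of different colors in different slots are $b$-orthogonal,
and
\begin{equation}\label{eq:color}
\sum_{p<p'}b\big(\zeta^a_p(z_p),\zeta^a_{p'}(z_{p'})\big)
=\Psi_a(z_1,\ldots,z_{r-1})+\sum_pu^a_p(z_p)
\end{equation}
holds for suitable functions $u_p^a$. Here $\Psi_a$ vanishes if all $z_p$ agree
and is bounded below by a positive constant otherwise.

\emph{Case $n=\infty$.} For each color and each two consecutive slots of this
color, choose one profile in each of the two slots such that $b$ takes the
value $-2$ on this pair. We require both to be $b$-orthogonal to all profiles
chosen earlier. This imposes finitely many linear conditions and is possible by
Lemma~\ref{lem:rank}. Let $\zeta^a_p(z)$ be $z$ times the sum of the one or two
profiles chosen for $a$ in its $p$-th slot. The left-hand side of
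\eqref{eq:color} is $-2\sum_pz_pz_{p+1}$, so we can take
$\Psi_a=\sum_p(z_p-z_{p+1})^2$.

\emph{Case $n<\infty$.} Let $n'=n(v)\ge4r$. By Lemma~\ref{lem:rank}, there are
$g_j\in\cS(I_0)$ and $h_j\in\cS(I_{R+1})$, $j\in[n']$, such that
$(b(g_j,h_{j'}))_{j,j'}$ is the identity matrix. Let $\zeta$ and $\zeta'$ be
profiles in two slots, with $\zeta$ to the left of $\zeta'$. Bordering this
matrix with $\zeta$ and $\zeta'$ does not increase its rank, again by
Lemma~\ref{lem:rank}. Hence
\[
b(\zeta,\zeta')=\sum_jb(\zeta,h_j)\,b(g_j,\zeta')=\beta(w(\zeta),w(\zeta')),
\qquad
w(\zeta)\coloneqq\big(b(\zeta,h_j),b(g_j,\zeta)\big)_{j\in[n']},
\]
for a bilinear form $\beta$ that need not be symmetric.

The components of $w(\zeta)$ are integrals of $\zeta$ against functions that
are analytic between $I_0$ and $I_{R+1}$. A linear relation among these
functions on one slot therefore holds on all slots. Consequently,
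$W=w(\cS(I_i))$ does not depend on $i\in[R]$. The form $\beta$ has rank $n'$ on
$W$. We fix a linear right inverse of $w$ on each slot, so that it suffices to
specify vectors in $W$.

We select subspaces $W_1,\ldots,W_r$ successively, starting from $W$. If the
current space contains a vector $w_a$ with $\beta(w_a,w_a)\ne0$, let $W_a$ be
its span. Otherwise $\beta$ is alternating on the current space, and we let
$W_a$ be spanned by two vectors with $\beta(w_a,w_a')=-1$. We then pass to the
vectors in the current space that are orthogonal to $W_a$ in both arguments.
This subspace has codimension at most two, so the rank of $\beta$ drops by at
most four. Since $n'\ge4r$, all $r$ selections are possible. The color $a$ uses
only $W_a$, and we distinguish three cases.
\begin{itemize}
\item If $\beta(w_a,w_a)<0$, we use the vector $zw_a$ in every slot.
\item If $W_a$ is an alternating plane, we use $z(w_a+pw_a')$ in the $p$-th
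slot. Note that $\beta(w_a+pw_a',w_a+p'w_a')=p-p'$.
\item If $\beta(w_a,w_a)>0$, we use $e_p(z+rLz^2)w_a$ in the $p$-th slot, where
$e_1=\dots=e_{r-2}=1$ and $e_{r-1}=-(r-2)$.
\end{itemize}
In the first two cases, the left-hand side of \eqref{eq:color} is
$-\sum_{p<p'}\beta_{pp'}z_pz_{p'}$ with constants $\beta_{pp'}>0$. We take
$\Psi_a=\frac12\sum_{p<p'}\beta_{pp'}(z_p-z_{p'})^2$. In the third case, we
take
\[
\Psi_a=\tfrac12\beta(w_a,w_a)\Big(\sum_pe_p(z_p+rLz_p^2)\Big)^2 .
\]
Since $|\sum_pe_pz_p|<rL$, the integer in parentheses vanishes if and only if
$\sum_pe_pz_p=\sum_pe_pz_p^2=0$. This holds if and only if all $z_p$ agree,
because
\[
\sum_{p\le r-2}(z_p-z_{r-1})^2=\sum_pe_pz_p^2-2z_{r-1}\sum_pe_pz_p .
\]
This convexity argument goes back to \citet{B46}. It is used to reduce clique
problems to sum problems in \citet{ALW14}.

\emph{Conclusion.} After multiplying all profiles by a fixed integer, every
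nonzero value of $\Psi_a$ is at least one. Let $\zeta_i(\ell)$ be the sum of
the two profiles that belong to the two proposals of the option $\ell$. Let
$U_i(\ell)$ be $\frac12\|A\zeta_i(\ell)\|^2$ plus the two corresponding terms
$u^a_p$. Then (b) holds without error for $\Psi=\sum_a\Psi_a$. Let $B_0$ be a
common denominator of all breakpoints and slot endpoints. Rounding the nonzero
values of the profiles to $B^{-2}\Z$ and the $U_i(\ell)$ to $B^{-1}\Z$ causes
an error $O(1/B)$.
\end{proof}

\subsection{Coupling the Jumps within a Slot}\label{sec:wire}

A profile has several jumps, and the terms $(c,d)$ and $\TV(x+d)$ do not couple
their heights. We now let the quadratic term do so. Set
\[
\eta=B^{-9},\qquad\mu=B^{-6}.
\]
A \emph{site} is a point $t_j=j\eta$ in the closure of a slot $I_i$. Let
$m_j=1$ if $t_j$ is an endpoint of the slot and $m_j=2$ otherwise. Write
$[\zeta]_j$ for the jump of a profile $\zeta$ at $t_j$. For an option $\ell$,
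we define a height and a price by
\[
a_j(\ell)=(-1)^jm_j\ell+\mu[\zeta_i(\ell)]_j,
\qquad
\pi_j(\ell)=-\frac{\eta\,a_j(\ell)^2}{4m_j}-
\begin{cases}
\mu^2U_i(\ell)&\text{if }t_j=\inf I_i,\\
0&\text{otherwise.}
\end{cases}
\]
The heights lie in $B^{-8}\Z$ and are $O(B)$. At each site, the heights of
different options differ by at least $1/2$. Every site now chooses its own
option $\ell_j$, and we set
\[
Z=\sum_ja_j(\ell_j)\chi_{(t_j,1)},
\qquad
\Phi=\tfrac12\|AZ\|^2+\sum_j\pi_j(\ell_j).
\]
We note that $\sum_j|\pi_j(\ell_j)|=O(B^2)$ and $\|Z\|=O(B^{10})$.

\begin{lemma}\label{lem:wire}
If $G$ has an $r$-clique, then $\min\Phi\le O(\mu^2/B)$. Otherwise,
$\min\Phi\ge\mu^2(1-O(1/B))$.
\end{lemma}
\begin{proof}
Let $\chi_j^-$ and $\chi_j^+$ be the indicator functions of $(t_j-\eta/2,t_j)$
and $(t_j,t_j+\eta/2)$. Set $\varphi_j=(\chi_j^+-\chi_j^-)/2$ at interior
sites, $\varphi_j=\chi_j^+$ at left endpoints, and $\varphi_j=-\chi_j^-$ at
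right endpoints. The supports of these functions do not overlap, and
$\|\varphi_j\|^2=\eta/(2m_j)$. Abbreviate $a_j=a_j(\ell_j)$ and decompose
\[
Z=X+Y,\qquad X=\sum_ja_j\varphi_j .
\]
The first terms of the prices add up to $-\frac12\|X\|^2$. The step function
$Y$ starts at zero and jumps only at midpoints between adjacent sites of a
slot. The jump there is
\begin{equation}\label{eq:jump}
\frac{a_j}{m_j}+\frac{a_{j+1}}{m_{j+1}}=(-1)^j(\ell_j-\ell_{j+1})+O(\mu B).
\end{equation}

We first show that
\begin{equation}\label{eq:split}
\|AZ\|^2-\|X\|^2=\|AY\|^2+O(\eta B\|Y\|+\eta^2B^2).
\end{equation}
Expanding $AZ=AY+X+VX$, we find that the remainder is
\[
\|VX\|^2+2(AY,VX)+2(Y,V^*X)+2(X,VX)+2(Y,X).
\]
All but $2R$ of the $\varphi_j$ have mean zero, so $X_1=\cI X$ satisfies
$\|X_1\|_\infty=O(\eta B)$. Integration by parts gives $VX=v(0)X_1+v'*X_1$.
Thus $\|VX\|=O(\eta B)$, and $\|V^*X\|=O(\eta B)$ follows in the same way.
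Integrating by parts again yields
\[
(X,VX)=\tfrac12v(0)X_1(1)^2+X_1(1)\,(v'*X_1)(1)
-\big(X_1,\,v'(0)X_1+v''*X_1\big)=O(\eta^2B^2).
\]
Finally, $Y$ is constant on the support of each $\varphi_j$, so only slot
endpoints contribute to $(Y,X)$. There $Y$ has the same value as on the
adjoining interval outside the slots, which has a fixed positive length. This
value is $O(\|Y\|)$, which gives $(Y,X)=O(\eta B\|Y\|)$ and proves
\eqref{eq:split}.

Suppose that two adjacent sites of a slot choose different options. By
\eqref{eq:jump}, $Y$ has a jump of size at least $1/2$ between two intervals of
length at least $\eta$ on which it is constant. Hence $\|Y\|^2\ge\eta/16$.
Since $A$ is invertible, $\eta B=o(\sqrt\eta)$, and $\mu^2B^2=o(\eta)$,
equation \eqref{eq:split} gives $\Phi=\Omega(\eta)$. In particular,
$\Phi\ge\mu^2$.

Otherwise, all sites of each slot choose a common option. Let $\zeta$ be the
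sum of the corresponding profiles. The alternating terms cancel in
\eqref{eq:jump}, so $Y=\mu(\zeta-\sum_j[\zeta]_j\varphi_j)$. The last sum has
$O(1)$ nonzero terms and norm $O(B\sqrt\eta)$. From \eqref{eq:split} and
Lemma~\ref{lem:clique}, we obtain
\[
\Phi=\mu^2\big(\Psi+O(1/B)+O(B^2\sqrt\eta)\big)+O(\eta\mu B^2+\eta^2B^2)
=\mu^2\big(\Psi+O(1/B)\big).
\]
Both claims follow.
\end{proof}

\subsection{Prescribing Positions and Prices of Jumps}\label{sec:menu}

We apply an affine change of the control values that turns two consecutive
elements of $\Xi$ into $0$ and $1$. This multiplies $Q$, $c$, $\alpha$, and
$\Delta$ by fixed positive constants. Afterwards, $\Xi\subset h^{-1}\Z$ for a
fixed $h\in\N$.

Let $\tau_1,\ldots,\tau_P\in(0,1)$ have distance at least $4\rho$ from each
other and from $0$ and $1$. For each $p\in[P]$, let
$D_p\subset[-\omega,\omega]$ be a finite nonempty set of offsets, and let
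$u_p:D_p\to\R$ be $1$-Lipschitz. We call
\[
(\tau_p-\rho,\ \tau_p+\min D_p)\quad\text{a \emph{core}}
\qquad\text{and}\qquad
[\tau_p+\min D_p,\ \tau_p+\max D_p]\quad\text{a \emph{window}}.
\]
The remaining parts of $(0,1)$ are the \emph{outer intervals}.

Fix an integer $\Gamma\ge\|k\|_\infty^2+2$. Let $c_0=\Gamma$ on the outer
intervals and $c_0=-\Gamma$ on the cores. Between two consecutive points of
$\tau_p+D_p$, let $c_0=\Gamma$ on the first half and $c_0=-\Gamma$ on the
second half. On each window, let $c_1$ be the slope of the piecewise linear
interpolant of $u_p(\cdot-\tau_p)$, and let $c_1=0$ elsewhere. We set
\[
c=c_0+c_1,\qquad x=\sum_p\chi_{(\tau_p-\rho,\tau_p)} .
\]

\begin{lemma}\label{lem:menu}
Let $P\omega<\Delta$, and let $\Delta/\rho$ and $\Delta/\alpha$ be smaller than
a suitable constant that depends only on $k$ and $\Xi$. Then every minimizer of
\eqref{eq:trq} satisfies
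\begin{equation}\label{eq:menu}
x+d=\sum_p\chi_{(\tau_p-\rho,\ \tau_p+\delta_p)}
\quad\text{with }\delta_p\in D_p .
\end{equation}
All these steps are feasible, and
$Q(d)=Q_0+\sum_pu_p(\delta_p)+\frac12\|Kd\|^2$ holds for them with an explicit
constant $Q_0$. If $\Xi=\{0,1\}$ and $\alpha=\rho/4$, the same is true without
the trust-region constraint.
\end{lemma}
\begin{proof}
The steps \eqref{eq:menu} satisfy $\|d\|_1\le P\omega$ and $\TV(x+d)=2P$. The
integral of $c_0$ between two points of $\tau_p+D_p$ is zero, which gives the
formula for $Q$.

The map $d\mapsto(c_1,d)+\frac12\|Kd\|^2$ is $(\Gamma-1)$-Lipschitz on the unit
ball of $L^1(0,1)$. Consequently, changing $x+d$ from $1$ to $0$ where $c_0>0$,
or from $0$ to $1$ where $c_0<0$, decreases $(c,d)+\frac12\|Kd\|^2$ by at least
the measure of the changed set. We call such changes \emph{favorable}.

Let $d$ be a minimizer. Comparison with the zero step gives
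$\alpha(\TV(x+d)-\TV(x))\le(\Gamma+1)\Delta$. Since total variations lie in
$h^{-1}\Z$, we obtain $\TV(x+d)\le\TV(x)$. The set $\{d\ne0\}$ has measure at
most $h\Delta<\rho$. So $d$ vanishes on a subinterval of every maximal interval
on which $x$ is constant. The bound on the total variation forces $x+d$ to be
monotone between these subintervals and constant before the first and after the
last. Thus $x+d$ arises from $x$ by shifting each jump by at most $\Delta$.

If an upward jump is shifted at all, or a downward jump by more than $\omega$,
then moving it back slightly is favorable and reduces $\|d\|_1$. Hence
$\|d\|_1\le P\omega<\Delta$, and all small further shifts are feasible. A
downward jump admits a favorable small shift unless $c_0$ changes from negative
to positive at its position. These positions are exactly the points of
$\tau_p+D_p$, which proves \eqref{eq:menu}.

Now let $\Xi=\{0,1\}$ and $\alpha=\rho/4$, and drop the constraint. Small
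shifts show again that upward jumps lie where $c_0$ changes from positive to
negative and downward jumps lie in the sets $\tau_p+D_p$. So $x+d$ is constant
on each core and each outer interval. These intervals are longer than
$\rho/2=2\alpha$, and changing the value on one of them adds at most two jumps.
Hence $x+d$ equals $1$ on the cores and $0$ on the outer intervals. Any further
component of $\{x+d=1\}$ lies in a window. Deleting it saves $2\alpha$ and
costs at most $4\Gamma\omega<2\alpha$, so there is no such component.
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

\begin{proposition}\label{prp:reduction}
Fix $q\in\N$ and a rational $\alpha>0$. From $G$, one can compute in time
$L^{O(qs)}$ an instance of (TR-QP) and a tolerance $\varepsilon$ with
\[
N/\varepsilon\le L^{O(qs)},\qquad\Delta<1,\qquad
\Delta^{2+1/q}\le\varepsilon,\qquad\|c\|_\infty=O(1).
\]
All numbers have $O(\log N)$ bits, and the instance has the same minimum as
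\eqref{eq:trq}. Any $\varepsilon$-solution allows one to decide in time
$L^{O(qs)}$ whether $G$ has an $r$-clique.
\end{proposition}
\begin{proof}
Set
\[
\sigma=B^{-60},\quad\lambda=B^{-240qs},\quad\rho=\sigma/4,\quad
\omega=\lambda B^2,\quad\Delta=\lambda B^{12},\quad N=4B^8/\lambda,
\]
and $S=(\kappa\lambda\sigma^{s-1})^2$. We replace each site $t_j$ by the $s$
points $\tau_{j,i}=t_j+i\sigma$, $0\le i<s$. The offsets at $\tau_{j,i}$ are
\[
\delta_{j,i}(\ell)=\lambda(-1)^i\binom{s-1}{i}a_j(\ell),\qquad\ell\in[\Lambda].
\]
Different options give different offsets. The price of the offset is
$S\pi_j(\ell)$ for $i=0$ and zero for $i>0$. In the prices, we replace
$\kappa^2$ by a rational approximation with relative error $O(B^{-15})$.

The prices are $O(\lambda^2)$, and different offsets at one point differ by at
least $\lambda/2$. So the prices are $1$-Lipschitz. There are $P=O(B^9)$
points, and the other hypotheses of Lemma~\ref{lem:menu} hold as well. All
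breakpoints of $c$, $x$, and the steps \eqref{eq:menu} lie in $N^{-1}\Z$. Thus
\eqref{eq:trq} and (TR-QP) have the same minimum. It is attained by choosing
one option $\ell_{j,i}$ at each point.

\emph{Step 1: point masses.} We compare the step $d$ with the measure that has
mass $\delta_{j,i}=\delta_{j,i}(\ell_{j,i})$ at $\tau_{j,i}$. Because
$\|k(\cdot-t)-k(\cdot-t')\|=O(|t-t'|^{1/2})$, we have
\[
\Big\|Kd-\sum_{j,i}\delta_{j,i}\,k(\cdot-\tau_{j,i})\Big\|=O(\Delta^{3/2}).
\]
Both functions have norm $O(\Delta)$, so their squared norms differ by
$O(\Delta^{5/2})=O(SB^{-90})$. Using \eqref{eq:factor}, we obtain
\begin{equation}\label{eq:value}
\frac{Q(d)-Q_0}{S}=\tfrac12\|AZ'\|^2+\sum_j\pi_j(\ell_{j,0})+O(B^{-13}),
\end{equation}
where
\[
Z'(t)=\sum_{j,i}\frac{(-1)^i}{(s-1)!}\binom{s-1}{i}a_j(\ell_{j,i})
\Big(\frac{t-\tau_{j,i}}{\sigma}\Big)^{s-1}\chi_{(\tau_{j,i},1)}(t).
\]

\emph{Step 2: the points of one site agree.} To the right of $t_j+s\sigma$, the
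site $t_j$ contributes $H_j((t-t_j)/\sigma)$ to $Z'$, where
\[
H_j(z)=\frac1{(s-1)!}\sum_{i=0}^{s-1}y_i(z-i)^{s-1},
\qquad y_i=(-1)^i\binom{s-1}{i}a_j(\ell_{j,i}).
\]
This polynomial is constant if and only if $\sum_iy_ii^\nu=0$ for all
$0\le\nu\le s-2$. The solutions of these equations are the multiples of
$((-1)^i\binom{s-1}{i})_i$. So $H_j$ is constant if and only if the options
$\ell_{j,0},\ldots,\ell_{j,s-1}$ agree, and then $H_j=a_j(\ell_{j,0})$.

Suppose that they disagree at some site, and let $t_j$ be the leftmost such
site. On $(t_j+\eta/2,t_j+\eta)$, the function $Z'$ is a polynomial of some
degree $\nu\in[s-1]$. Its leading coefficient has absolute value at least
$B^{-8}\sigma^{-\nu}/(s-1)!$, since $y_i\in B^{-8}\Z$. Rescaling this interval
to unit length gives
\[
\|Z'\|=\Omega\big(B^{-8}(\eta/\sigma)^\nu\sqrt\eta\big)=\Omega(B^{38}).
\]
As $A$ is invertible and the prices in \eqref{eq:value} add up to $O(B^2)$, the
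right-hand side of \eqref{eq:value} exceeds one.

\emph{Step 3: the gap.} Suppose that the options agree at every site. Then $Z'$
equals the function $Z$ from \S\ref{sec:wire} outside the intervals
$[t_j,t_j+s\sigma]$ and differs from it by $O(B)$ inside them. Thus
$\|Z'-Z\|=O(B\sqrt{\sigma/\eta})=O(B^{-24})$. Since $\|Z\|=O(B^{10})$, the
right-hand side of \eqref{eq:value} equals $\Phi+O(B^{-13})$.

Recall that $\mu^2=B^{-12}$. By Lemma~\ref{lem:wire}, the minimum of $Q$ is at
most $Q_0+o(S\mu^2)$ if $G$ has an $r$-clique and at least
$Q_0+(1-o(1))S\mu^2$ otherwise. Choose a rational $\varepsilon$ between
$S\mu^2/5$ and $S\mu^2/4$. Evaluating $Q$ at an $\varepsilon$-solution up to an
error $\varepsilon$ distinguishes the two cases. Finally,
\[
\Delta^{2+1/q}\le\lambda^2B^{36-240s}
=o\big(\lambda^2B^{108-120s}\big)=o(\varepsilon),
\]
so the required inequality survives the rescaling from \S\ref{sec:menu}. The
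remaining bounds follow from $B=O(L^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii) and (iv)]
Under ETH, there is $\delta_1>0$ such that 3-colorability of graphs with $\nu$
vertices cannot be decided in time $O(3^{\delta_1\nu})$, see \citet{IPZ01}. We
recall the consequence for cliques, see \citet{CHKX06}. Split the vertices into
$r$ groups of almost equal size and join compatible proper colorings of
different groups. This gives an $r$-clique instance with $L=O(3^{\nu/r})$
vertices. Hence, if $r$-cliques can be detected in time $O(L^{e'})$ for a fixed
$r$ and some $e'\ge3$, then $e'\ge\delta_1r$.

Let $n=\infty$, and suppose that $\Delta^{2+\gamma}$-solutions can be computed
in time $O(N^e)$. Choose $q\ge1/\gamma$. Proposition~\ref{prp:reduction}
applies to every $r\ge3$ and detects $r$-cliques in time $O(L^{Cqs(e+1)})$ with
an absolute constant $C$. This is a contradiction for large $r$. The second
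claim in (iii) follows because $\Delta\ge1/N$ in all nontrivial instances.

For (iv), we choose $\delta_0\le1/13$, so that there is nothing to prove if
$n\le13s$. Otherwise, take $q=1$ and $r=\lfloor(n-s)/4\rfloor\ge3$. We obtain
$Cs(e+1)\ge\delta_1r\ge\delta_1(n-5s)/4$. This gives the claim with
$\delta_0=\min\{1/13,\delta_1/(4C)\}$.
\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{Global Solution of the IOCP}

The dichotomy persists if there is no trust region, no grid for the control,
and no free linear term.

\begin{theorem}\label{thm:iocp}
Let Assumption~\ref{ass} and ETH hold, and let $\Xi=\{0,1\}$. Consider
\eqref{eq:iocp} with the inputs $\alpha$ and $f$, where $f$ is a rational step
function on a uniform grid. An $\varepsilon$-solution can be computed in time
polynomial in the encoding length, $\|f\|_\infty$, $1/\alpha$, and
$1/\varepsilon$ if and only if $n<\infty$.
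\end{theorem}
\begin{proof}
Let $n<\infty$. Comparison with the zero control shows that a minimizer has at
most $\|f\|^2/(2\alpha)$ jumps. Moving them to the nearest points of a uniform
grid of polynomial size does not increase the total variation and changes the
tracking term by at most $\varepsilon/3$. On this grid, \eqref{eq:iocp} is, up
to a constant, (TR-QP) with $x=0$, $\Delta=1$, and $c$ given by the interval
averages of $-K^*f$. We approximate these by quadrature and apply
Theorem~\ref{thm:main} (i).

Let $n=\infty$. We take $x$, $c$, $N$, and $\varepsilon$ from the proof of
Proposition~\ref{prp:reduction} with $q=1$, set $\alpha=\rho/4$, and drop the
trust region. By the last claim of Lemma~\ref{lem:menu}, an
$\varepsilon$-solution of this problem still decides the clique instance.

Smoothing the jumps of $c$ and cutting it off near the boundary yields a
piecewise polynomial $\tilde c\in C_c^{s+1}(0,1)$ with
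$\|c-\tilde c\|_1\le\varepsilon/10$. Its derivatives up to order $s+1$ are
bounded by $(N/\varepsilon)^{O(s)}$. By \eqref{eq:factor}, the function
$g=(-1)^s\kappa^{-1}(A^*)^{-1}\tilde c^{(s)}$ satisfies $K^*g=\tilde c$. It
solves a Volterra equation of the second kind with a fixed smooth kernel, and
its supremum and Lipschitz constant are $(N/\varepsilon)^{O(s)}$. Using the
Neumann series and quadrature, we compute a step function $f$ with
$\|k\|_\infty\|f-(Kx-g)\|\le\varepsilon/10$ in time $(N/\varepsilon)^{O(s)}$.

For all feasible $d$, we then have
\[
J(x+d)-\tfrac12\|Kx-f\|^2-Q(d)=(Kd,Kx-f)-(c,d),
\]
and the right-hand side has absolute value at most $\varepsilon/5$. An
$\varepsilon/2$-solution of \eqref{eq:iocp} thus decides the clique instance. A
polynomial-time algorithm would detect $r$-cliques with an exponent that does
not depend on $r$, which contradicts ETH as before.
\end{proof}

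\subsection{Gaussian Kernels and a Heat Equation}

The signal reconstruction benchmark of \citet{SM23} uses a positive linear
combination of Gaussian functions, restricted to $t\ge0$. With rational
parameters, such a kernel satisfies Assumption~\ref{ass} with $s=1$. It has
infinite degree because its entire extension decays faster than every
exponential at $+\infty$, which no nonzero solution of a linear differential
equation with constant coefficients does.

As a second example, consider $\partial_ty=\partial_\xi^2y+\psi(\xi)x(t)$ for
$\xi\in(0,1)$ with zero initial and Dirichlet data and the output
$\int_0^1\psi y\dd\xi$. Let $\psi\in C_c^\infty(0,1)$ be a standard bump
function with rational center and width, and let $\psi_j$ be its orthonormal
sine coefficients. Then $k(t)=\sum_j\psi_j^2e^{-j^2\pi^2t}$ satisfies
Assumption~\ref{ass} with $s=1$. Infinitely many $\psi_j$ are nonzero, so
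$n=\infty$.

\begin{proposition}
Algorithm~\ref{alg} runs in time $\exp(O(\log^2(N/\varepsilon)))$ for the
Gaussian kernels and in time $\exp(O(\log^3(N/\varepsilon)))$ for the heat
equation. Under ETH, neither problem admits an algorithm that is polynomial in
$N/\varepsilon$.
\end{proposition}
\begin{proof}
The last claim is Theorem~\ref{thm:main} (iii). For the run times, we apply
Proposition~\ref{prp:count}. An entire function is approximated on $[0,1]$ up
to an error $\delta$ by a Taylor polynomial of degree $O(\log(1/\delta))$.

For the heat equation, omitting all terms with rates above $1/\delta$ causes an
$L^1$-error $O(\delta)$. We group the remaining rates $\lambda$ into
$O(\log(1/\delta))$ ranges $[2^i,2^{i+1})$. With $\bar\lambda=3\cdot2^{i-1}$,
we expand
\[
e^{-\lambda t}=e^{-\bar\lambda t}\sum_{\nu\ge0}
\frac{((\bar\lambda-\lambda)t)^\nu}{\nu!} .
\]
The $\nu$-th term is at most $3^{-\nu}$ in absolute value because
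$|\lambda-\bar\lambda|\le\bar\lambda/3$. So each range is approximated by
$e^{-\bar\lambda t}$ times a polynomial of degree $O(\log(1/\delta))$. The
total degree is $O(\log^2(1/\delta))$.
\end{proof}

For these kernels, Theorem~\ref{thm:main} (iii) therefore cannot be
strengthened to NP-hardness unless all problems in NP are solvable in
quasi-polynomial time.

\section{Conclusion}\label{sec:conclusion}

Under ETH and for the kernels of Assumption~\ref{ass}, the shortest path
approach extends to a fully polynomial scheme for the exact quadratic model
precisely if the system is finite-dimensional. For all other such systems, no
method provides such a scheme, and the linear model already attains the best
order of accuracy that is possible in polynomial time. Algorithm~\ref{alg}
needs no realization of the system and is polynomial whenever any algorithm is.

For finite-dimensional systems, the upper and lower bounds on the exponent
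match up to constants if the relative degree is bounded. We have not determined
whether the division by $s$ in Theorem~\ref{thm:main} (iv) is necessary.
Kernels that are flat or singular at zero and systems with delays are not
covered. The results concern the worst case, and by Remark~\ref{rem:scope} they
leave room for efficient second-order methods when the number of switches is
small.

\end{document}
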